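# All-Time Approximation and Controllability of Control-Affine Systems by Semiautonomous Neural ODEs: Sharp Thresholds in the Number of Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when one finite controlled semiautonomous neural ODE reproduces all trajectories of a control-affine system in a compact set, for all time, up to an arbitrarily small correction of the control. No stability is assumed. In state dimension at least three, generic systems have this property for bounded controls if and only if there are at least two inputs. They have it for unbounded controls if and only if there are at least three. Below these thresholds there is an open set in which the generic system is approximated by no network, whatever its widths and weights. For an individual system, a nonlinear Hautus condition gives the rate $\mathcal O(P^{-1/2-3/(2d)}+Q^{-1/2-3/(2d)})$ with a constant independent of the horizon. For independent input fields, the condition is also necessary for a horizon-independent error that is linear in the model error. We further obtain exact controllability of the network.

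## 1. Introduction

### 1.1 Controlled semiautonomous neural ordinary differential equations

Neural ODEs [5] represent a vector field by a neural network. In semiautonomous neural ODEs (SA-NODEs) [10], the weights are constant and time is an additional input. Jha and George [8] adapted this architecture to control-affine systems. We consider autonomous systems

$$\dot z=f(z)+G(z)u=f(z)+\sum_{i=1}^m u_ig_i(z),\qquad z\in\mathbb R^d, \tag{1}$$

which we call *plants*. A controlled SA-NODE, or *network*, is a system $\dot y=f_\Theta(y,t)+G_\Phi(y,t)v$ with

$$f_\Theta=\sum_{i=1}^PW_i\circ\sigma(A_i^1y+A_i^2t+B_i),\qquad G_\Phi=\sum_{j=1}^Q\widetilde W_j\circ\sigma(\widetilde A_j^1y+\widetilde A_j^2t+\widetilde B_j).$$

Here $\sigma$ is the componentwise ReLU on $\mathbb R^d$, and $\circ$ multiplies row by row.

It is shown in [8] that networks approximate all trajectories with $|u|\le M$ on $[0,T]$, at the rate $P^{-1/2}+Q^{-1/2}$. The constant grows at least exponentially in $(1+M)T$. The network therefore depends on the horizon and on the control bound. In the controllability theorem of [8], it also depends on the required terminal accuracy.

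### 1.2 Approximation for all time

Exponential growth is unavoidable if both systems must use the same control, as the pair $\dot z=z+u$ and $\dot y=y+\delta+v$ shows. Yet these two systems have exactly the same state trajectories, under the correspondence $v=u-\delta$. A model used for control needs only this weaker kind of agreement, because small corrections can be supplied by feedback.

We therefore ask whether one finite network can share all its trajectories with the plant, for all time, up to small errors in state and control. There are two difficulties. When $m<d$, the model error does not lie in the range of $G$. Moreover, a uniform approximation gives no information on derivatives or Lie brackets.

### 1.3 Related literature

The estimates of [8,10] concern fixed horizons. Time-uniform neural approximation [7] and approximate bisimulation [15] are known under incremental stability. Control contraction metrics [12] give a sufficient condition for tracking every trajectory, which requires stabilizable linearizations. For diffeomorphisms, Lipschitz shadowing is equivalent to structural stability [14]. Theorems 3.3 and 3.5 below give a characterization of this kind for control systems. Persistence of controllability under perturbation goes back to [16].

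Several of our tools come from geometric control.

- The absence of Goh extremals yields openness of endpoint maps and Lipschitz costs on a fixed horizon [3,2].
- Oscillating inputs generate brackets; see [11].
- Chitour, Jean and Trélat [6] proved the generic absence of nontrivial Goh trajectories, with the same input thresholds for systems with and without drift. We need a polynomial version that includes constant trajectories, and we prove it directly. The reduction to analytic controls is in the spirit of [17].
- Our obstruction is modelled on rigid abnormal curves [4].

The new results are the horizon-independent estimate and its converse, approximation uniform over unbounded controls, and the impossibility theorem for arbitrary networks.

**Main contributions.**

1. Under a nonlinear Hautus condition, a model error $\delta$ causes a state error at most $C\delta/\eta$ for all time, with control corrections at most $\eta$ (Theorem 3.3). The correction can be computed from the model and state measurements.
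2. The factor $1/\eta$ cannot be improved in general. If the condition fails and the input fields are independent, the worst-case error is at least of order $\sqrt\delta$ (Theorem 3.5).
3. In the absence of Goh extremals, endpoints can be matched exactly, and approximate controllability of the plant yields exact controllability of the network on compact sets (Section 4).
4. For $d\ge3$, we decide when generic plants are approximable for all time (Theorem 6.3):

| | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| controls bounded by $M$ | no | yes | yes |
| all controls | no | no | yes |

**Organization of the paper.** Section 2 sets up the framework. Section 3 proves the quantitative estimates, and Section 4 treats controllability. Section 5 concerns generic plants. Section 6 proves the impossibility theorem and the classification. Section 7 gives examples, and Section 8 concludes.

## 2. Models, Shadowing and Extremals: Framework

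### 2.1 Notations

Throughout, $d\ge2$, $K\subset\mathbb R^d$ is compact, and $K'$ is its closed $1$-neighborhood. We write $|\cdot|$ for Euclidean and operator norms, and $[g_i,g_j]=Dg_j\,g_i-Dg_i\,g_j$.

Plants $\Sigma=(f,G)$ are of class $C^2$. Smooth plants form a Fréchet space $\mathcal X$ under locally uniform convergence of all derivatives. A property is *generic* if it holds on a residual subset of $\mathcal X$.

Positive constants $c,C$ may depend on the plant, $K$ and $M$. They do not depend on the horizon, the model, $\delta$ or $\eta$.

### 2.2 Models and shadowing

Trajectories are defined on $[0,T]$, where $T=\infty$ stands for $[0,\infty)$. Controls are measurable and locally bounded. A pair $(z,u)$ is *$M$-admissible* if $z(t)\in K$ and $|u(t)|\le M$. We take $0<M<\infty$ unless stated otherwise.

A *$\delta$-model* is a system $\dot y=\hat f(y,t)+\hat G(y,t)v$, continuous and locally Lipschitz in $y$, such that
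$$|\hat f-f|+|\hat G-G|\le\delta\quad\text{on }K'\times[0,T].$$
The plant itself is a $\delta$-model for every $\delta\ge0$.

**Definition 2.1.** A trajectory $(y,v)$ *$(\varepsilon,\eta)$-shadows* $(z,u)$ if $y(0)=z(0)$ and
$$|y-z|\le\varepsilon,\qquad |v-u|\le\eta\qquad\text{on }[0,T].$$
For $0<M\le\infty$, let $\mathcal D_M(\Sigma,\hat\Sigma)$ be the infimum of all $\varepsilon$ with the following property: every $M$-admissible trajectory $(z,u)$ of either system, of any duration, is $(\varepsilon,\varepsilon(1+|u(t)|))$-shadowed by a trajectory of the other. The plant is *$M$-approximable* if the infimum of $\mathcal D_M(\Sigma,\hat\Sigma)$ over all networks $\hat\Sigma$ is zero.

### 2.3 A nonlinear Hautus condition

A *$\gamma$-trajectory* is a pair $(x,u)$ with $x$ absolutely continuous and $|\dot x-f(x)-G(x)u|\le\gamma$ almost everywhere. Along it, set
$$A(t)=Df(x)+\sum_iu_iDg_i(x),$$
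and let $R(t,s)$ be the transition matrix of $A$. Let $B(t)$ be the matrix whose columns are the $g_i(x)$ and the $[g_i,g_j](x)$, $i<j$.

Let $(z,u)$ be a plant trajectory, and let $p\ne0$ solve $\dot p=-A^\top p$. The triple $(z,u,p)$ is a *singular extremal* if $G(z)^\top p\equiv0$. It is a *Goh extremal* if $B^\top p\equiv0$.

**Assumption (H).** No $M$-admissible Goh extremal on $[0,\infty)$ has bounded $p$.

**Assumption (H$_\tau$).** There is no $M$-admissible Goh extremal on $[0,\tau]$.

The second assumption implies the first. For a linear plant with $0\in K$, (H) is the Hautus test for stabilizability.

On an interval $[0,L]$, define the Gramian
$$\mathcal G=\int_0^LR(L,t)B(t)B(t)^\top R(L,t)^\top dt.$$
Then $q\in\ker\mathcal G$ if and only if $p(t)=R(L,t)^\top q$ satisfies $B^\top p\equiv0$.

We shall use the following **compactness principle**. Take $M$-admissible $\gamma_n$-trajectories on $[0,L]$ with $\gamma_n\to0$. Along a subsequence, $u_n$ converges weakly-$*$, and $x_n,R_n,B_n,\mathcal G_n$ converge uniformly to the corresponding objects of an $M$-admissible plant trajectory. This follows from Arzelà–Ascoli, since the equations are affine in the control. It remains true when the plants vary and converge in $C^1(K')$.

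## 3. Horizon-Independent Approximation and Quantitative Estimates

The proof has three parts:

- a uniform contraction for the linearization enlarged by bracket directions;
- a realization of those directions by small oscillations;
- iteration over time windows of fixed length.

### 3.1 A uniform linear estimate

**Lemma 3.1.** Under (H), there are $L,\kappa,\gamma_0>0$ such that
$$|\kappa(\mathcal G+\kappa I)^{-1}R(L,0)|\le\tfrac14 \tag{2}$$
along every $M$-admissible $\gamma_0$-trajectory on $[0,L]$. Under (H$_\tau$), there are $\kappa,\gamma_0>0$ such that $\mathcal G\ge\kappa I$ along every such trajectory with $L=\tau$.

*Proof.* There is $L_1$ such that every $M$-admissible Goh extremal on $[0,L_1]$ satisfies $|p(t)|\ge2|p(0)|$ for some $t$. Otherwise, normalizing $|p(0)|=1$, compactness and a diagonal argument would contradict (H).

Iterating this doubling and using $|\dot p|\le C|p|$, we obtain
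$$|p(L)|\ge e^{-CL_1}2^{L/L_1-1}|p(0)|$$
for all $M$-admissible Goh extremals on $[0,L]$. Fix $L$ so that the factor is at least $8$.

Suppose that (2) fails for $\kappa=\gamma_0=1/n$, for every $n$. Transposing, we find unit vectors $\zeta_n$ such that $q_n=n^{-1}(\mathcal G_n+n^{-1}I)^{-1}\zeta_n$ satisfies
$$|R_n(L,0)^\top q_n|>\tfrac14,\qquad |q_n|\le1,\qquad|\mathcal G_nq_n|\le\tfrac1n.$$
In the limit we obtain a Goh extremal with $|p(L)|\le1$ and $|p(0)|\ge1/4$, a contradiction. The second assertion follows directly from compactness. ∎

### 3.2 Realization of bracket directions

A measurable reference control can resonate with any prescribed oscillation. We cancel the effect of this resonance exactly, by imposing finitely many linear conditions on the oscillation.

**Lemma 3.2.** Given $L,\Lambda>0$, there are $c,C>0$ with the following property. Let $0<\eta\le1$, $0<r\le c\eta^2$ and $0\le\gamma\le r$. Let $(x,u)$ be an $M$-admissible $\gamma$-trajectory on $[0,L]$. Let $U(t)$ be a matrix function such that $BU$ is $d\times d$ and $\|U\|_\infty+\operatorname{Lip}U\le\Lambda$.

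Then there are controls $v^q$, affine in $q\in\mathbb R^d$, with $|v^q-u|\le\eta$ for $|q|\le1$, such that the following holds for $|q|\le1$. If $|y(0)-x(0)|\le r$, and $|\dot y-f(y)-G(y)v^q|\le\gamma$ as long as $y\in K'$, then $e=y-x$ satisfies $\|e\|_\infty\le Cr/\eta<1/2$ and

$$\Big|e(L)-R(L,0)e(0)-r\int_0^LR(L,t)B(t)U(t)q\,dt\Big|\le C\Big(\frac{r^2}{\eta^2}+\gamma\Big). \tag{3}$$

*Proof.* **Step 1: the controls.** Write $U(t)q=(w,(a_{ij})_{i<j})$ with $w\in\mathbb R^m$, and extend $(a_{ij})$ antisymmetrically. For a constant $c_1\le1$ fixed below, put
$$\epsilon=\frac{r}{c_1\eta},\qquad\omega=\frac{c_1^2\eta^2}{r}.$$
Then $\epsilon\omega=c_1\eta$ and $\epsilon^2\omega=r$. If $c\le c_1^2$, we also have $\omega\ge1$ and $r\le\epsilon\le c_1\eta$. Set
$$F=f+Gu(t),\qquad b_i(t)=A(t)g_i(x)-Dg_i(x)F(x).$$

Assign to the pairs $i<j$ fixed disjoint sets $I_{ij}$, each of $d^2+d+4$ positive integers. For a unit vector $(\mu_k)_{k\in I_{ij}}$, define
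$$\mathsf C_{ij}=\sum_{k\in I_{ij}}\mu_k\sqrt{2/k}\,\cos k\omega t,\qquad \mathsf S_{ij}=\sum_{k\in I_{ij}}\mu_k\sqrt{2/k}\,\sin k\omega t.$$
Choose this vector so that $\mathsf C_{ij}(0)=\mathsf C_{ij}(L)=\mathsf S_{ij}(L)=0$ and
$$\int_0^LR(L,t)b_j\mathsf S_{ij}\,dt=0,\qquad\int_0^LR(L,t)b_ia_{ij}\mathsf C_{ij}\,dt=0\quad\text{for all }q.$$
Since $a_{ij}$ is linear in $q$, these are $d^2+d+3$ homogeneous linear equations, so the choice is possible. With $\mathbf e_i$ the standard basis of $\mathbb R^m$, put
$$\alpha=\epsilon\sum_{i<j}\big(a_{ij}\mathsf C_{ij}\mathbf e_i+\mathsf S_{ij}\mathbf e_j\big),\qquad v^q=u+rw+\dot\alpha.$$
We have $|\alpha|\le C\epsilon$ and $|rw|+|\dot\alpha|\le Cc_1\eta$. Fix $c_1$ so that the latter bound is at most $\eta$. By construction,

$$\alpha(0)=\alpha(L)=0,\qquad\int_0^LR(L,t)\sum_i\alpha_ib_i\,dt=0. \tag{4}$$

The means of $\mathsf C_{ij}\dot{\mathsf S}_{ij}$ and $\mathsf S_{ij}\dot{\mathsf C}_{ij}$ are $\omega$ and $-\omega$. Every other product of one of these functions with the derivative of one of them has mean zero. Hence, up to $O(\epsilon^2)$, the difference $\alpha_i\dot\alpha_j-ra_{ij}$ is a finite sum of terms $r\varphi(t)\cos k\omega t$ and $r\varphi(t)\sin k\omega t$, with $k\ge1$ and $\varphi$ bounded in Lipschitz norm. Since $r/\omega=\epsilon^2$, integration by parts gives

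$$\Big|\int_0^L\chi\,(\alpha_i\dot\alpha_j-ra_{ij})\,dt\Big|\le C\epsilon^2(\|\chi\|_\infty+\operatorname{Lip}\chi) \tag{5}$$

for all $i,j$ and every Lipschitz function $\chi$.

**Step 2: the error equation.** Put $\xi=e-G(y)\alpha$. As long as $|e|\le1$,
$$\dot\xi=F(y)-F(x)+rG(y)w-\sum_i\alpha_iDg_i(y)\dot y+O(\gamma).$$
Thus $|\dot\xi|\le C(|\xi|+\epsilon)$, and Grönwall's inequality gives $|e|\le C\epsilon$. For small $c$ this is less than $1/2$, so the bound holds on all of $[0,L]$.

Now substitute $e=\xi+G(x)\alpha+O(\epsilon^2)$ and $\dot y=F(x)+G(x)\dot\alpha+O(\epsilon)$. Taylor's formula yields
$$\dot\xi=A\xi+rG(x)w+\sum_i\alpha_ib_i-\sum_{i,j}\alpha_i\dot\alpha_jDg_i(x)g_j(x)+O(\epsilon^2+\gamma).$$
Apply Duhamel's formula. By (4), $\xi=e$ at both endpoints, and the terms $\alpha_ib_i$ contribute nothing. By (5), we may replace $\alpha_i\dot\alpha_j$ by $ra_{ij}$ at the cost $O(\epsilon^2)$. Finally,
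$$G(x)w-\sum_{i,j}a_{ij}Dg_i\,g_j=G(x)w+\sum_{i<j}a_{ij}[g_i,g_j]=BUq.$$
This proves (3). ∎

### 3.3 Quantitative approximation estimates

**Theorem 3.3 (Horizon-independent estimate).** Assume (H). There are $c,C>0$ such that the following holds for all $0<\eta\le1$, $0<\delta\le c\eta^2$ and $0<T\le\infty$. For any two $\delta$-models, every $M$-admissible trajectory of the first is $(C\delta/\eta,\eta)$-shadowed by a trajectory of the second.

*Proof.* Put $\gamma=(M+1)\delta$ and $r=C_1\gamma$. The given trajectory $(x,u)$ is a $\gamma$-trajectory. Solutions of the second model with $|v|\le M+1$ have defect at most $\gamma$ while in $K'$.

Take $L,\kappa$ from Lemma 3.1. Consider a window of length $L$, shifted to $[0,L]$, with initial error $|e(0)|\le r$. Apply Lemma 3.2 with
$$U(t)=-B(t)^\top R(L,t)^\top(\mathcal G+\kappa I)^{-1}R(L,0),\qquad q=e(0)/r.$$
These matrices are uniformly bounded in Lipschitz norm. The main term in (3) equals $\kappa(\mathcal G+\kappa I)^{-1}R(L,0)e(0)$. Choosing first $C_1$ large and then $c$ small, we get

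$$|e(L)|\le\frac r4+C\Big(\frac{r^2}{\eta^2}+\gamma\Big)\le\frac r2,\qquad\|e\|_\infty\le\frac{Cr}\eta. \tag{6}$$

The construction can therefore be repeated on consecutive windows. If $T$ is finite, place the one incomplete window first and use $v=u$ there. The error on that window is at most $C\gamma\le r$. ∎

**Corollary 3.4.** Assume (H) and $f,G\in H^k_{\rm loc}$ with $k>d/2+2$. For $P\ge1$ and $Q\ge m$, put
$$\delta_{P,Q}=P^{-\frac12-\frac3{2d}}+Q^{-\frac12-\frac3{2d}}.$$
There is a network of widths $P,Q$ such that, whenever $\eta\le1$ and $\delta_{P,Q}\le c\eta^2$, the plant and the network $(C\delta_{P,Q}/\eta,\eta)$-shadow each other's $M$-admissible trajectories of every duration. In particular, the plant is $M$-approximable.

*Proof.* The plant is $C^2$ by Sobolev embedding. By [13, Corollary 1], a function in $H^{(d+3)/2}$ on a ball is uniformly approximated by $n$ ReLU neurons with error $O(n^{-1/2-3/(2d)})$. Apply this on a ball containing $K'$, with $n=P$ for each entry of $f$ and $n=\lfloor Q/m\rfloor$ for each entry of $G$. With zero time weights, this gives a $C\delta_{P,Q}$-model on $[0,\infty)$. Now apply Theorem 3.3. ∎

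**Remark 3.1 (Feedback computed on the model).** Let $(x,u)$ be planned on the network. At the start of each window, measure the state of the plant. Choose any $v$ with $|v-u|\le\eta$ for which the *network* solution from that state stays within $Cr/\eta$ of $x$ and ends within $r/2$ of it. Such a control exists by (6). Under this control, the plant deviates from the prediction by at most $C\gamma\le r/2$, so the procedure continues indefinitely. Apart from constants, it uses no knowledge of $f$ and $G$.

**Remark 3.2.** Suppose that no $M$-admissible *singular* extremal on $[0,\infty)$ has bounded $p$. The same proofs, with $B=G(x)$, $\alpha=0$ and $\epsilon=r$, then give $(C\delta,C\delta)$-shadowing for small $\delta$.

### 3.4 Sharpness and necessity

**Theorem 3.5.** Let $(z,u,p)$ be an $M$-admissible singular extremal on $[0,\infty)$ with bounded $p$. There is $c>0$ such that, for every $\delta\in(0,1]$, there are $T<\infty$ and a network which is a $\delta$-model on $[0,T]$ and has the following properties on that interval.

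1. For no $\eta\in(0,1]$ does a network trajectory $(c\min\{\delta/\eta,\sqrt\delta\},\eta)$-shadow $(z,u)$.
2. If the extremal is Goh and $G$ has rank $m$ on $K$, then no network trajectory $(c\sqrt\delta,1)$-shadows $(z,u)$.

*Proof.* Given $T$, use the universal approximation theorem on $K'\times[0,T]$ to approximate $f+\frac\delta2\,p(t)/|p(t)|$ and $G$, each within $\delta/(8(M+1))$. The resulting network is a $\delta$-model. A shadowing trajectory would satisfy
$$\dot y=f(y)+G(y)v+\rho,\qquad|\rho|\le\delta,\qquad p\cdot\rho\ge\delta|p|/4.$$
Let $e=y-z$, and let $N(t)$ be the $m\times d$ matrix with rows $p^\top Dg_i(z)$. Since $G(z)^\top p=0$,

$$\frac d{dt}(p\cdot e)=p\cdot\rho+(v-u)^\top Ne+O(|p||e|^2). \tag{7}$$

In case 1, put $V=p\cdot e$. For small $c$, (7) gives $\dot V\ge\delta|p|/8$.

In case 2, the Goh condition says that $NG$ is symmetric, where $G=G(z(t))$. With $G^+=(G^\top G)^{-1}G^\top$, define
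$$S=(G^+)^\top N+N^\top G^+-(G^+)^\top NG\,G^+.$$
Then $S$ is symmetric, $G^\top S=N$, and $|S|+|\dot S|\le C|p|$. Put $V=p\cdot e-\frac12e^\top Se$. Since $\dot e=G(v-u)+O(|e|+\delta)$, the middle term of (7) cancels in $\dot V$. For small $c$,
$$\dot V\ge|p|\big(\delta/4-C|e|^2-C\delta|e|\big)\ge\delta|p|/8.$$

In both cases $V(0)=0$ and $V\le C|p|$. Thus $J(t)=\int_0^t|p|$ satisfies $\dot J\ge\delta J/(8C)$, and so $J(T)\ge J(1)e^{\delta(T-1)/(8C)}$. For large $T$ this contradicts $J(T)\le T\sup|p|$. ∎

**Remark 3.3.** Suppose that $G$ has rank $m$ on $K$, and fix $\eta\in(0,1]$. Consider the worst shadowing error over all $\delta$-models, horizons and $M$-admissible trajectories. It is $O(\delta)$ if (H) holds, and at least $c\sqrt\delta$ otherwise. No intermediate rate occurs.

## 4. Exact Controllability of Controlled SA-NODEs

**Theorem 4.1.** Assume (H$_\tau$). There are $c,C>0$ such that the following holds for $0<\eta\le1$, $r>0$ and $C\delta\le r\le c\eta^2$. Let $(x,u)$ be an $M$-admissible trajectory of a $\delta$-model on $[0,\tau]$, and let $|y_0-x(0)|\le r$ and $|y_1-x(\tau)|\le r$. Then every $\delta$-model has a trajectory $(y,v)$ from $y_0$ to $y_1$ on $[0,\tau]$ with
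$$|y-x|\le Cr/\eta,\qquad|v-u|\le\eta.$$
Consequently, for $\tau\le T<\infty$, the two trajectories in Theorem 3.3 can be required to have the same final state.

*Proof.* By Lemma 3.1, $\mathcal G\ge\kappa I$ for $L=\tau$. Let $\lambda-2$ be a uniform bound for $|R(\tau,0)|$. Apply Lemma 3.2 with $U=\lambda B^\top R(\tau,t)^\top\mathcal G^{-1}$. By (3), the solution from $y_0$ with control $v^q$ satisfies
$$y(\tau)-x(\tau)=\lambda rq+\zeta(q),\qquad|\zeta(q)|\le(\lambda-1)r,$$
with $\zeta$ continuous. The map $q\mapsto(y_1-x(\tau)-\zeta(q))/(\lambda r)$ sends the closed unit ball into itself. Its Brouwer fixed point gives $y(\tau)=y_1$. For the last assertion, concatenate windows as in Theorem 3.3. ∎

**Corollary 4.2.** Let the plant be globally Lipschitz and have no Goh extremal on any interval. Suppose that it is approximately controllable in time $T$. For every $T'>T$ and every compact $K_0$, there are $K$, $M$ and $\delta>0$ such that every $\delta$-model steers every point of $K_0$ exactly to every point of $K_0$, in time $T'$, with $|v|\le M$.

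*Proof.* Fix $z_0,z_1\in K_0$. Apply Theorem 4.1, with $\delta=0$, to the uncontrolled trajectory of duration $T'-T$ that ends at $z_1$. A whole ball around its initial point can then be steered to $z_1$. This ball is reached from $z_0$ at time $T$, so the plant joins $z_0$ to $z_1$ in time $T'$.

Apply Theorem 4.1 to the resulting trajectory, with $\tau=T'$. It gives the conclusion for all pairs near $(z_0,z_1)$. Finitely many such neighborhoods cover $K_0\times K_0$. ∎

## 5. Universal Approximation of Generic Plants for All Time

### 5.1 Bounded controls

**Lemma 5.1.** Let $Z_0,\dots,Z_m$ be polynomial vector fields, and let $\lambda$ be a Lipschitz curve in a real algebraic set $V$. Suppose that $\dot\lambda=\sum_k\nu_kZ_k(\lambda)$ with $\nu_0\ne0$ on a set $E$ of positive measure. Then $\dot\mu=Z_0(\mu)+\sum_{i\ge1}u_iZ_i(\mu)$ has a local analytic solution in $V$, with analytic $u$, starting at a point of the curve $\lambda$.

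*Proof.* By Noetherianity, there is a minimal algebraic set $V'\subset V$ for which $E'=\{t\in E:\lambda(t)\in V'\}$ has positive measure. Let $\varphi=(\varphi_1,\dots,\varphi_s)$ generate the ideal of $V'$. Outside a proper algebraic subset, each of the matrices
$$D\varphi,\qquad D\varphi\,(Z_1,\dots,Z_m),\qquad D\varphi\,(Z_0,\dots,Z_m)$$
has its maximal rank on $V'$. By minimality, all three ranks are maximal at $\lambda(t)$ for almost every $t\in E'$. Also $D\varphi(\lambda)\dot\lambda=0$ almost everywhere on $E'$. Fix $t_0\in E'$ with both properties.

By Whitney's theorem [18, Theorem 2.3], $V'$ is an analytic manifold near $\lambda(t_0)$, with tangent space $\ker D\varphi$. Since $\nu_0(t_0)\ne0$, the last two matrices have equal rank at $\lambda(t_0)$, and hence nearby on $V'$. Cramer's rule gives analytic functions $u_i$ on this part of $V'$ for which $Z_0+\sum u_iZ_i$ is tangent to $V'$. Take its integral curve. ∎

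**Proposition 5.2.** Let $m\ge2$ and $D\ge n:=2d+2$. Lebesgue almost every polynomial plant of degree at most $D$ has no Goh extremal on any interval.

*Proof.* Apply Lemma 5.1 to $\lambda=(z,p)$, to the lifts $(X,-DX^\top p)$ of $X=f,g_1,\dots,g_m$, and to the set $V$ defined by the Goh conditions. It then suffices to exclude analytic extremals.

In each case below, we attach to the extremal a parameter in a semialgebraic set. We show that the plants compatible with a fixed parameter have codimension greater than the dimension of that set. By the fiber dimension theorem for semialgebraic sets, the exceptional plants then lie in a set of positive codimension. Relabelings produce only finitely many further cases.

**Case 1: $\dot z$ and some $g_i(z)$ are independent at some time.** Take this time to be $0$ and $i=1$. Put $H=\dot z(0)^\perp$. Along the extremal, $\frac d{dt}(p\cdot\dot z)=p\cdot G\dot u=0$.

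The parameter consists of the Taylor polynomials of $z,p,u$, of degrees $n,n,n-1$. Constancy of $p\cdot\dot z$ modulo $t^n$ imposes $n-1$ independent conditions on $p$. The parameter set therefore has dimension
$$2d(n+1)+mn-(n-1)=(2d+m)n-1.$$

Fix the parameter. For a polynomial field $X$ of degree at most $D$, the data
$$X(z(t))\bmod t^{n+1},\qquad DX(z(t))|_H\bmod t^n$$
can be prescribed freely. Indeed, they are part of the $n$-jet of $X$ in the coordinates $(t,s)\mapsto z(t)+s$, $s\in H$. They determine $DX(z(t))$ modulo $t^n$. Impose the following equations modulo $t^n$, in order.

- The equations $p\cdot g_i(z)=0$ give $mn$ independent conditions on the $g_i(z(t))$.
- The state equation gives $dn$ conditions on $f(z(t))$.
- The equation $p\cdot[g_1,g_2](z)=0$ gives $n$ conditions on $Dg_2|_H$. They are independent because $p(0)\ne0$ and $g_1(z(0))$ has a nonzero component in $H$.
- The adjoint equation, tested on $H$, gives $(d-1)n$ independent conditions on $Df|_H$.

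The codimension is $(2d+m)n$, as required.

**Case 2: $z$ is nonconstant and Case 1 does not hold.** After relabeling coordinates, part of the trajectory is a graph $\zeta(s)$ with $\zeta_1'=1$. Its Taylor polynomial of degree $n$ has $d+(d-1)n$ parameters. Tangency of $g_1$ and $g_2$ to $\zeta$, modulo $s^n$, imposes $2(d-1)n$ independent conditions, which is more.

**Case 3: $z$ is constant and $G(z)$ has rank $m$.** Then $u$ and $A$ are constant. The vectors $p(t)$ span an $A^\top$-invariant subspace $\Pi$ of some dimension $k\ge1$. The parameter $(z,u,\Pi)$ has dimension $d+m+k(d-k)$. The conditions
$$g_i(z)\perp\Pi,\qquad f(z)=-G(z)u,\qquad[g_1,g_2](z)\perp\Pi,\qquad A^\top\Pi\subset\Pi$$
constrain $G(z)$, $f(z)$, $Dg_2(z)$ and $Df(z)$ in turn. Since $g_1(z)\ne0$, their codimension is $km+d+k+k(d-k)$, which is larger.

**Case 4: $z$ is constant and $G(z)$ has rank $l<m$.** Let $g_1(z),\dots,g_l(z)$ span the range of $G(z)$, which contains $f(z)$. The parameter consists of $z$, $p(0)/|p(0)|$, and the coordinates of $f(z)$ and $g_m(z)$ in this basis. It has dimension $2d-1+2l$.

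The equations $p(0)\cdot g_i(z)=0$ for $i\le l$ give $l$ conditions. Prescribing $f(z)$ and $g_m(z)$ gives $2d$ more. The equations $p(0)\cdot[g_i,g_m](z)=0$ for $i\le l$ give $l$ independent conditions on $Dg_m(z)$. The total is $2d+2l$. ∎

**Theorem 5.3.** Let $m\ge2$. For all $K$, $M$ and $\tau$, Assumption (H$_\tau$) holds on an open dense subset of $\mathcal X$. Hence the conclusions of Corollary 3.4 and Theorem 4.1 hold on that set. A generic plant has no Goh extremal at all.

*Proof.* Failure of (H$_\tau$) is a closed condition, by the compactness principle. Density follows from Proposition 5.2 and the density of polynomials in $\mathcal X$. For the last assertion, intersect over countably many $K$, $M$ and $\tau$. ∎

### 5.2 Unbounded controls

**Theorem 5.4.** If $m\ge3$, a generic plant is $\infty$-approximable.

*Proof.* Call a polynomial plant *good* if it has no Goh extremal and, for each $k$, neither does the plant with drift $g_k$ and input fields $g_i$, $i\ne k$. Since $m-1\ge2$, good plants are dense by Proposition 5.2. Fix a good plant and $0<\varepsilon<1$. Consider the system

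$$x'=\nu_0f(x)+G(x)\nu,\qquad \nu_0\ge0,\quad\nu_0+|\nu|\le1. \tag{8}$$

The compactness principle applies to (8). So does Lemma 3.2, with $F=\nu_0f+G\nu$ and $A=DF(x)$; its proof is unchanged.

**Step 1: local families.** Let $x$ be a trajectory of (8) in $K$ on $[0,1]$. We claim that there are corrections $w^q$, continuous from the closed unit ball of $\mathbb R^d$ to $L^\infty$, with $|w^q|\le\varepsilon$ and two further properties:

- the solutions $x^q$ from $x(0)$ with controls $(\nu_0,\nu+w^q)$ stay within $\varepsilon/2$ of $x$;
- the map $q\mapsto x^q(1)-x(1)$ has no zero on the unit sphere and has nonzero degree at $0$.

Suppose first that $(\nu_0,\nu)$ is not almost everywhere zero. Then $\mathcal G$ is invertible. Otherwise Lemma 5.1 would give a Goh extremal of the plant, if $\nu_0\not\equiv0$, or of the plant with drift $g_k$, if $\nu_0\equiv0$ and $\nu_k\not\equiv0$. Apply Lemma 3.2 with $\gamma=0$, $\eta=\varepsilon$ and $U=B^\top R(1,t)^\top\mathcal G^{-1}$. It gives $x^q(1)-x(1)=rq+O(r^2)$, which proves the claim for small $r$.

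Suppose next that $(\nu_0,\nu)\equiv0$, so that $x$ is constant. The fields $g_i$ and their iterated brackets span $\mathbb R^d$ at $x$. Indeed, transport a nonzero covector annihilating all of them along the flow of $g_m$. The analytic functions $p\cdot g_i$ and $p\cdot[g_i,g_j]$ then vanish to infinite order, which contradicts goodness.

Under this rank condition, Krener's construction ([9]; see [1, Chapter 3]) gives indices $i_1,\dots,i_d$ and an arbitrarily small $\bar s\in\mathbb R^d$ at which
$$s\mapsto\Psi_s(x),\qquad\Psi_s=e^{s_dg_{i_d}}\circ\dots\circ e^{s_1g_{i_1}},$$
is a local diffeomorphism. Realize $\Psi_{\bar s}^{-1}\Psi_{\bar s+rq}(x)$ by a control that is constant on each of $2d$ equal intervals. For small $\bar s$ and $r$, these controls have the required properties.

**Step 2: uniformity.** There is $\delta>0$ with the following property. For every $\delta$-trajectory $x$ of (8) in $K$ on $[0,1]$ and every autonomous $\delta$-model, some $w$ with $|w|\le\varepsilon$ steers
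$$y'=\nu_0\hat f(y)+\hat G(y)(\nu+w)$$
from $x(0)$ to $x(1)$ with $|y-x|\le\varepsilon$.

If not, take counterexamples with $\delta_n\to0$, and pass to a limit trajectory $x$ by compactness. Use the corrections $w^q$ of $x$ in the $n$-th model. By the same compactness argument and uniqueness for the limit equation, the solutions $y_n^q$ converge to $x^q$, uniformly in time and in $q$. For large $n$, the map $q\mapsto y_n^q(1)-x_n(1)$ therefore has nonzero degree, and so has a zero. This is a contradiction.

**Step 3: change of time.** Take a trajectory in $K$ of an autonomous $\delta$-model, with an arbitrary control $u$. In the time $s=\int_0^t(1+|u|)$, it is a $\delta$-trajectory of (8) with $(\nu_0,\nu)=(1,u)/(1+|u|)$.

Apply Step 2 on consecutive unit intervals. On a final incomplete interval use $w=0$; after decreasing $\delta$, the error there is at most $C\delta\le\varepsilon$. In the original time, the corrected control is $v=u+(1+|u|)w$. Hence any two autonomous $\delta$-models satisfy $\mathcal D_\infty\le\varepsilon$.

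All plants near the good plant are such models, and so is some network with zero time weights. The plants that admit a network with $\mathcal D_\infty\le\varepsilon$ thus contain an open dense set. Intersect over $\varepsilon=1/2,1/3,\dots$ ∎

## 6. Obstructions for Networks of Arbitrary Size

Theorem 3.5 exhibits some accurate networks that fail. We now show that, with too few inputs, all networks can fail, including those whose vector fields are far from the plant. In this section, $d\ge3$ and $K$ has nonempty interior.

### 6.1 A persistent barrier

**Lemma 6.1.** For every $\mu>0$, there are a nonempty open set of pairs $(X,Y)$ of smooth vector fields, a compact set $\mathcal T\subset K$ and $\varepsilon_1>0$ such that each pair admits:

- a nonconstant periodic trajectory $\Gamma$ of $\dot x=X+\bar uY$, with $|\bar u|\le\mu$, whose closed $\varepsilon_1$-neighborhood lies in $\mathcal T$;
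- a smooth function $h$ near $\mathcal T$, with $Dh\ne0$ and $h|_\Gamma=0$, such that

$$Yh=0\ \text{ on }\mathcal T,\qquad Xh\ge h/4\ \text{ on }\mathcal T\cap\{h\ge0\}. \tag{9}$$

*Proof.* Embed a solid torus in the interior of $K$, with coordinates $(w,r,\xi,\vartheta)\in\mathbb R\times\mathbb R\times\mathbb R^{d-3}\times S^1$, where $|w|,|r|,|\xi|\le4$. Let $\mathcal T$ be the part where $|w|,|r|,|\xi|\le1$. Consider pairs that are $C^\infty$-close on the torus to
$$Y_0=\partial_w,\qquad X_0=\partial_\vartheta+(r+w^2+|\xi|^2)\partial_r-\xi\cdot\partial_\xi.$$
Flowing along $Y$ from $\{w=0\}$ gives nearby coordinates, defined for $|w|,|r|,|\xi|\le3$, in which
$$Y=\partial_w,\qquad X=X^w\partial_w+X^\vartheta(\partial_\vartheta+\phi\,\partial_r+\Xi\cdot\partial_\xi).$$
The coefficients are close to those of $X_0$.

Introduce $\pi\in\mathbb R^{d-3}$ and the following system, where primes denote $\vartheta$-derivatives:

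$$\phi_w=\pi\cdot\Xi_w,\qquad r'=\phi,\qquad\xi'=\Xi,\qquad\pi'=\phi_\xi-\Xi_\xi^\top\pi+(\phi_r-\pi\cdot\Xi_r)\pi. \tag{10}$$

The first equation determines $w$ by the implicit function theorem. For $(X_0,Y_0)$ it gives $w=0$, and the other equations become
$$r'=r+|\xi|^2,\qquad\xi'=-\xi,\qquad\pi'=2\xi+2\pi.$$
The origin is a hyperbolic fixed point of the period map, so it persists. Thus (10) has a periodic solution $(\bar w,\bar r,\bar\xi,\pi)$ that is small in $C^1$. The graph $\Gamma$ of $(\bar w,\bar r,\bar\xi)$ is close to the core circle. It is a trajectory for the small control $\bar u=X^\vartheta\bar w'-X^w$.

Put $h=r-\bar r-\pi\cdot(\xi-\bar\xi)$. Then $Yh=0$ and $Xh=X^\vartheta\Lambda$, where
$$\Lambda=\phi-\bar r'-\pi'\cdot(\xi-\bar\xi)-\pi\cdot(\Xi-\bar\xi').$$
Fix $\vartheta$ and parametrize $\{h=0\}$ by $(w,\xi)$. On this set $\Lambda$ is convex, because its Hessian is close to $2I$. By (10), it vanishes together with its gradient at $(\bar w,\bar\xi)$. Hence $\Lambda\ge0$ on $\{h=0\}$. Since $\partial_r\Lambda\ge1/2$ and $X^\vartheta\ge1/2$, (9) follows. ∎

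### 6.2 The impossibility theorem

A network that is accurate for all time must locate $\Gamma$ exactly in the direction transverse to the barrier. We show that finitely many parameters cannot do so for a generic plant.

**Theorem 6.2.** Let $m=1$ and $0<M\le\infty$, or let $m=2$ and $M=\infty$. There are a nonempty open set $\mathcal O\subset\mathcal X$ and $\varepsilon_0>0$ such that every $\Sigma\in\mathcal O$ outside a meager set satisfies
$$\mathcal D_M(\Sigma,\hat\Sigma)\ge\varepsilon_0$$
for every network $\hat\Sigma$, of any widths and with any real weights.

*Proof.* Put $(X,Y)=(f,g_1)$ if $m=1$, and $(X,Y)=(g_2,g_1)$ if $m=2$. Let $\mathcal O$ be the set of plants given by Lemma 6.1 with $\mu=\min\{M,1\}/2$, and set $\varepsilon_0=\min\{\varepsilon_1,\mu\}/6$.

For $k\in\mathbb N$, consider the networks with $P=Q=k$ whose parameter vector $\theta\in\mathbb R^{n_k}$ satisfies $|\theta|\le k$. After adding zero neurons, every network belongs to one of these classes. Let $\mathcal E_k$ be the set of plants in $\mathcal O$ with $\mathcal D_M<\varepsilon_0$ for some network of class $k$. It suffices to show that each $\mathcal E_k$ is nowhere dense.

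Take two networks of class $k$, with the same initial state and the same control $|v|\le3$. If the first solution stays in $K$, Grönwall's inequality gives

$$|y_\theta(t)-y_{\theta'}(t)|\le|\theta-\theta'|\,e^{C_k(t+1)}. \tag{11}$$

The same bound holds when the fields $f_\Theta(y,t)$, $G_\Phi(y,t)$ are replaced by $\lambda^{-1}f_\Theta(y,t/\lambda)$, $G_\Phi(y,t/\lambda)$, for any $\lambda\ge1$. Fix an integer $N>16C_kn_k$.

**Step 1: an $N$-dimensional family of plants.** Suppose that $\mathcal E_k$ is dense in a nonempty open set $\mathcal O'\subset\mathcal O$. Fix $\Sigma\in\mathcal O'$, with its $\Gamma$ and $h$. Choose distinct points $a_1,\dots,a_N\in\Gamma$. Choose smooth vector fields $\chi_j$ with disjoint compact supports, such that $\chi_j$ is constant near $a_j$ and $Dh(a_j)\chi_j(a_j)=2$. For $s\in[0,s_0]^N$, put
$$\psi_s=\mathrm{id}+\sum_js_j\chi_j,\qquad\Sigma_s=(\psi_s)_*\Sigma.$$
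For small $s_0$, each $\psi_s$ is a diffeomorphism moving points by less than $\varepsilon_0$, each $\Sigma_s$ lies in $\mathcal O'$, and

$$h(\psi_{s'}^{-1}\psi_s(a_j))=h\big(a_j+(s_j-s_j')\chi_j(a_j)\big)\ge s_j-s_j'\quad\text{if }s_j\ge s_j'. \tag{12}$$

Let $\rho>0$ be small. Put $h_*=\max_{\mathcal T}|h|$ and $T_\rho=16\log(2h_*/\rho)$. For each $s$ in the finite grid $\rho\mathbb Z^N\cap[0,s_0]^N$, choose $\widetilde\Sigma_s\in\mathcal E_k$ close to $\Sigma_s$, with a corresponding network $\theta_s$. The required closeness is specified below and does not depend on the networks.

**Step 2: separation of the parameters.** We claim that distinct grid points satisfy

$$|\theta_s-\theta_{s'}|\ge\varepsilon_0e^{-C_k(T_\rho+1)}=c\rho^{16C_k}. \tag{13}$$

Suppose not. By symmetry, we may assume that $s_j-s_j'\ge\rho$ for some $j$.

Let first $m=1$. We construct four trajectories on $[0,T_\rho]$, all starting at $\psi_s(a_j)$.

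1. A time shift of $\bar u$ keeps $\Sigma_s$ on $\psi_s(\Gamma)$. If $\widetilde\Sigma_s$ is close enough to $\Sigma_s$, the same control keeps it within $2\varepsilon_0$ of $\Gamma$.
2. The network $\theta_s$ shadows this trajectory. It stays within $3\varepsilon_0$ of $\Gamma$, with a control $|v|\le\mu+2\varepsilon_0\le\min\{M,1\}$.
3. By (11), the same control keeps the network $\theta_{s'}$ within $4\varepsilon_0$ of $\Gamma$.
4. This trajectory is $M$-admissible, so $\widetilde\Sigma_{s'}$ shadows it, staying within $5\varepsilon_0$ of $\Gamma$.

Apply $\psi_{s'}^{-1}$ to the last trajectory. We obtain a curve $x$ in $\mathcal T$ which satisfies $h(x(0))\ge\rho$, by (12), and

$$\dot x=b_1(t)X(x)+b_2(t)Y(x)+\zeta(t),\qquad b_1\ge\tfrac12,\quad|b_1|,|b_2|\le3. \tag{14}$$

Here $b_1=1$. If $\widetilde\Sigma_{s'}$ is close enough to $\Sigma_{s'}$, then $|Dh(x)\zeta|\le\rho/16$.

If $m=2$, start instead from the control $\lambda(\bar u(\lambda t),1)$ on $[0,T_\rho/\lambda]$, and use $\lambda t$ as the time variable. Drifts and controls are then divided by $\lambda$. Each of the two shadowing steps changes the rescaled control by at most $3\varepsilon_0\le1/4$. The same four trajectories therefore give (14). For large $\lambda$, the drift is absorbed into $\zeta$ with the same bound.

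In both cases, (9) gives $\frac d{dt}h(x)\ge h(x)/8-\rho/16$ wherever $h(x)\ge0$. Hence $h(x(t))\ge\rho e^{t/16}$. At $t=T_\rho$ this gives $h\ge2h_*$, which is impossible in $\mathcal T$. This proves (13).

**Step 3: counting.** The grid has at least $(s_0/\rho)^N$ points. By (13) and a volume comparison in $\mathbb R^{n_k}$, it has at most $C\rho^{-16C_kn_k}$ points. As $\rho\to0$, this contradicts the choice of $N$. ∎

**Theorem 6.3 (Classification).** Let $d\ge3$, and let $K$ have nonempty interior.

1. For $0<M<\infty$, a generic plant is $M$-approximable if and only if $m\ge2$.
2. A generic plant is $\infty$-approximable if and only if $m\ge3$.

*Proof.* Sufficiency follows from Theorems 5.3 and 5.4. Necessity follows from Theorem 6.2 and Baire's theorem. ∎

**Remark 6.1.** The architecture enters Theorem 6.2 only through (11) and the finite number of parameters. The theorem therefore also holds when $f_\Theta$ and $G_\Phi$ are deep ReLU or tanh networks.

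**Remark 6.2.** If one requires $v=u$ in Definition 2.1, the proof for $m=1$ applies to every $m$, with the other inputs set to zero. The control correction in Theorem 6.3 cannot be dispensed with.

## 7. Examples

### 7.1 Controlled pendulum and Duffing oscillator

Both benchmarks of [8] have the form $\dot z_1=z_2$, $\dot z_2=\varphi(z)+u$. Along a singular extremal, $p_2\equiv0$, and the adjoint equation then gives $p_1\equiv0$. So there are no singular extremals. By Remark 3.2, a sufficiently wide network achieves state and control errors $O(\delta_{P,Q})$ for all time, although both systems have unstable equilibria.

### 7.2 The nonholonomic integrator

For $\dot z_1=u_1$, $\dot z_2=u_2$, $\dot z_3=z_1u_2$, the fields $g_1,g_2,[g_1,g_2]$ span $\mathbb R^3$, so (H$_\tau$) holds. If $0\in K$, the rest trajectory at the origin is singular, with $p=(0,0,1)$. By Theorems 3.3 and 3.5, the worst state error is exactly of order $\delta/\eta$ throughout the range $\delta\le c\eta^2$.

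## 8. Conclusion

Once small control corrections are allowed, the number of inputs decides whether a generic plant has a finite neural model valid for all time. Two inputs remove the dependence on the horizon, and three also remove the dependence on the control bound. Both thresholds are sharp for $d\ge3$. For an individual plant with independent input fields, a nonlinear Hautus condition characterizes the linear error estimate.

Our constants come from compactness and are not explicit. The correction uses the reference control one window ahead, and Theorem 5.4 gives no rate. Explicit constants, corrections without preview, and the optimal rate for unbounded controls remain open.
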